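\documentclass[a4paper, 12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath,amsthm}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Almost Sure Flocking with Analytic Potentials via Velocity Feedback at a Single Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}-- This paper studies point mass agents in dimension at least two, coupled along a fixed connected graph by attractive/repulsive potentials. We show that velocity alignment can be removed from the usual flocking law. All agents but one apply the potential force alone, with no velocity measurement and no memory. The remaining agent knows the desired velocity. It turns its own velocity error at random and damps it with a decreasing gain. The masses are arbitrary, and the potentials are arbitrary real analytic functions of the distance that blow up at zero and at infinity. From almost every initial state, with probability one, all velocities tend to the desired velocity, no collision occurs, and the configuration approaches a connected set of local minima of the total potential. We also bound the convergence rate, which is slow: it is algebraic for a gain chosen according to the model and a bound on the initial energy.

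\section{Introduction}

A flock of birds can follow a course that few of its members know. Most models of this behavior combine the three rules of Reynolds \cite{Rey}: separation, cohesion and velocity matching. Tanner {\it et al.} \cite{Tan} realized the first two by potentials and the third by an alignment force, and proved stability. Wang {\it et al.} \cite{Wan} added masses and feedback from a desired velocity. Their main theorem states that, on a fixed connected graph, all velocities tend to the desired one, neighbors do not collide, and the final configuration minimizes all agent potentials. For the last assertion, their invariance argument shows that the gradients vanish in the limit, which does not exclude saddle points. They also observed that one informed agent is enough, provided that all neighbors keep aligning their velocities. Olfati-Saber \cite{Olf} and Su {\it et al.} \cite{SWL} studied virtual leaders under distance dependent topologies, again with alignment. Laws that use only positions are known as well \cite{SWC,Jon}, but they give every agent a filter or a memory in place of the missing velocity.

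It is natural to ask whether velocity feedback at one agent can serve the whole group. The obstacle is that the other agents may keep moving in a way that this agent does not feel. For linear networks, Koerts {\it et al.} \cite{Koe} described by graph colorings when such motions are absent for all parameter values. Dymov {\it et al.} \cite{Dym} treated nonlinear chains damped at one end. Cuneo {\it et al.} \cite{CEHR} treated nonlinear networks coupled to heat baths, under a forcing condition on the graph. On a complete graph with $N$ vertices that condition requires $N-1$ damped vertices. Cuneo and Eckmann \cite{CE} reached more general graphs for one-dimensional particles with suitably inequivalent polynomial potentials. Lykov and Malyshev \cite{LM} proved ergodicity of generic linear systems in which one particle undergoes random velocity flips.

In this paper, we prove that one agent is enough on every connected graph, for all masses and all analytic potentials that blow up at zero and at infinity. No genericity is assumed: the agents may be identical, and the potential simulated in \cite{Wan} is allowed. The limit configurations are true local minima, even if the total potential has degenerate critical points. In comparison with \cite{Wan}, we need analyticity and dimension at least two, convergence holds almost surely from almost every initial state, and it is slow.

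Several ingredients have precedents. Random rotations were used to stabilize linear systems in \cite{ACW}, and energy conserving noise was used to obtain ergodicity in \cite{LO}. Bracket conditions for random switching appear in \cite{BH,BLMZ}, and we propagate brackets along the graph as in \cite{CE,CEHR}. We add two arguments. First, the singularities that prevent collisions allow an agent to distinguish all of its neighbors, which removes the condition on the graph. Second, a quantitative equipartition estimate shows that slow damping cannot leave energy behind in motions hidden from the informed agent.

Section 2 formulates the problem. Section 3 states and proves the main results. Section 4 discusses their scope and some variants, and Section 5 concludes. The facts from analytic geometry that we use are listed in the Appendix as (A1)--(A4).

\section{Problem Formulation}

Consider $N\geq2$ agents in $R^n$, $n\geq2$, with dynamics
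\begin{equation}
\dot x^i=v^i,\qquad m_i\dot v^i=u^i,\qquad i=1,\cdots,N, \label{model}
\end{equation}
where $m_i>0$. The desired velocity $v^0\in R^n$ is constant.

\textbf{Definition 1}: (Neighboring graph) The neighboring graph is a fixed connected undirected graph on $\{1,\cdots,N\}$. The set of neighbors of agent $i$ is ${\cal N}_i$.

\textbf{Definition 2}: (Analytic potential) Each edge carries a real analytic function $V^{ij}=V^{ji}:(0,\infty)\to[0,\infty)$ that tends to $\infty$ at $0$ and at $\infty$. The potential of agent $i$ and the total potential are
\[
V^i=\sum_{j\in{\cal N}_i}V^{ij}(\|x^i-x^j\|),\qquad U=\frac12\sum_{i=1}^NV^i.
\]

An example is the function $5\ln r^2+5/r^2$ used in \cite{Wan}. Neighbors are always assumed to start at distinct positions. The control law in \cite{Wan} is
\[
u^i=-\nabla_{x^i}V^i-\sum_{j\in{\cal N}_i}w_{ij}(v^i-v^j)-m_i(v^i-v^0),
\]
with $w_{ij}>0$ on every edge. We select any one agent, label it 1, and take instead
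\begin{equation}
\begin{array}{l}
u^1=-\nabla_{x^1}V^1+m_1\big(S_{\sigma(t)}-h(t)I_n\big)(v^1-v^0),\\[1mm]
u^i=-\nabla_{x^i}V^i,\qquad i=2,\cdots,N.
\end{array}\label{law}
\end{equation}
Here $S_0=0$, and $S_1,\cdots,S_p$, $p=n(n-1)/2$, are the standard skew-symmetric generators of the rotations in the coordinate planes. The signal $\sigma(t)$ is drawn uniformly from $\{0,\cdots,p\}$ at time $0$, and is redrawn independently at the jumps of a Poisson process of rate one. The gain $h$ is continuous, positive and nonincreasing, and
\begin{equation}
\Lambda(t):=\int_0^th(s)\,ds\to\infty\quad\mbox{as } t\to\infty. \label{gain}
\end{equation}

\textbf{Remark 1}: The term containing $S_{\sigma(t)}$ changes the direction of the velocity error of agent 1 but not its length. Its purpose is to redistribute energy within the group.

\section{Main Results}

We describe a configuration by $q=(q^2,\cdots,q^N)\in R^d$, where $q^i=x^i-x^1$ and $d=n(N-1)$. The function $U$ is analytic on the open set $Q\subset R^d$ where neighbors occupy distinct positions. By Definitions 1 and 2, its sublevel sets are compact.

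\textbf{Definition 3}: (Bottom) A bottom of level $c$ is a connected component of $\{U\leq c\}$ on which $U\equiv c$.

By (A1), $\{U\leq c\}$ has finitely many components. Hence $U>c$ at all points that are close to a bottom but outside it. In particular, a bottom consists of local minima of $U$.

\textbf{Theorem 1}: Consider (\ref{model}) and (\ref{law}) under the assumptions of Section 2, and suppose that $th(t)\to0$. For every initial state and every signal, the solution exists for all $t\geq0$, and the distances between neighbors stay bounded and bounded away from zero. For almost every initial state, the following hold with probability one:

$i$) $v^i(t)\to v^0$ for every $i$;

$ii$) no two agents ever collide;

$iii$) the distance from $q(t)$ to one bottom tends to zero. Thus every limit configuration is a local minimum of $U$, and in it each agent locally minimizes its own potential $V^i$, the other agents being fixed.

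For example, the gain $h(t)=1/((t+2)\ln(t+2))$ works for all graphs, masses and potentials allowed in Section 2. We will deduce Theorem 1 from a quantitative statement about the error system.

\subsection{The Error System}

Let $e^i=v^i-v^0$ and $z=(q,e)\in Z=Q\times R^{nN}$. Let $X_0$ be the vector field of the equations
\[
\dot q^i=e^i-e^1,\qquad m_i\dot e^i=-\nabla_{x^i}U.
\]
Put $R_a=(S_ae^1)\cdot\partial_{e^1}$ and $X_a=X_0+R_a$. The closed loop follows the field $X_{\sigma(t)}-h(t)\,e^1\cdot\partial_{e^1}$. Define
\[
K=\frac12\sum_{i=1}^Nm_i\|e^i\|^2,\qquad J=U+K.
\]
Each $X_a$ is analytic and divergence free, and $X_aJ=0$. Therefore
\begin{equation}
\dot J=-h(t)\,m_1\|e^1\|^2. \label{diss}
\end{equation}
The sublevel sets of $J$ are compact and $|\dot J|\leq2hJ$. So, for every signal, the solution map $\Phi_t$ is a diffeomorphism of $Z$, with Jacobian determinant $e^{-n\Lambda(t)}$.

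Let ${\cal C}(z)$ be the component of $\{U\leq J(z)\}$ that contains $q$. We define the {\it energy gap}
\[
G(z)=J(z)-\min_{{\cal C}(z)}U.
\]
It depends only on $(q,J)$, and $G\geq K$. It is upper semicontinuous, because a Hausdorff limit of compact connected sets is connected. Along a solution we write $J(t)$, $G(t)$ and ${\cal C}(t)$. For $t\leq t'$, the path $q([t,t'])$ lies in $\{U\leq J(t)\}$. Hence ${\cal C}(t')\subset{\cal C}(t)$, and
\begin{equation}
G(t)-G(t')\geq J(t)-J(t')\geq0. \label{mono}
\end{equation}

\textbf{Theorem 2}: Under the assumptions of Section 2, for every $E_0>0$ there are $h_*,\theta>0$, depending only on $E_0$, $n$, the graph, the masses and the potentials, with the following property. If $\limsup_{t\to\infty}th(t)<h_*$, then for almost every initial state with $J<E_0$, with probability one,
\[
G(t)=O\big(e^{-\theta\Lambda(t)}\big).
\]

\textbf{Proof of Theorem 1}: The first assertion follows from $V^{ij}\leq J(t)\leq J(0)$. Theorem 2, applied with $E_0=1,2,\cdots$, gives $G(t)\to0$ almost surely for almost every initial state. Since $K\leq G$, this proves $i$).

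Let $J_\infty=\lim J(t)$ and ${\cal C}_\infty=\bigcap_t{\cal C}(t)$. As a nested intersection, ${\cal C}_\infty$ is nonempty, compact and connected, and $q(t)$ approaches it. On this set $J(t)-G(t)\leq U\leq J(t)$ for all $t$, so $U\equiv J_\infty$. A connected subset of $\{U\leq J_\infty\}$ that meets ${\cal C}_\infty$ lies in every ${\cal C}(t)$. Thus ${\cal C}_\infty$ is a bottom. As $U-V^i$ does not depend on $x^i$, we obtain $iii$).

For $ii$), fix a signal and a pair $i\neq j$. The initial states leading to $q^i=q^j$ form the image of $[0,\infty)\times\{z:q^i=q^j\}$ under the locally Lipschitz map $(t,z)\mapsto\Phi_t^{-1}(z)$. The domain has dimension $\dim Z-n+1<\dim Z$, so the image is a null set. Fubini's theorem completes the proof. \hfill$\square$

\subsection{Stability Analysis}

We prepare the proof of Theorem 2 with four lemmas. The first says that turning agent 1 acts on the whole group.

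\textbf{Lemma 1}: At every state where $e^1\neq0$ and all agents occupy distinct positions, the fields $X_0,\cdots,X_p$ and their iterated Lie brackets span $\ker dJ$.

\textbf{Proof}: We use all $N$ positions $y^i=x^i-v^0t$. The fields are translation invariant and project to those on $Z$, so it suffices to prove the claim in these variables. Fix a state $z_0$ as in the statement. Let ${\cal M}$ consist of the germs at $z_0$ of finite combinations, with smooth coefficients, of the $X_a$ and their brackets. It is closed under brackets and contains each $R_a$.

Near $z_0$, use the coordinates $(y,\omega,e^2,\cdots,e^N,J)$, where $\omega=e^1/\|e^1\|$. The speed $\|e^1\|$ is then a positive function that does not depend on $\omega$. The $R_a$ are the infinitesimal rotations of $\omega$, so ${\cal M}$ contains all fields in the $\omega$ directions. Removing the $\omega$ component of $X_0$, we find that ${\cal M}$ contains
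\[
Y'=\|e^1\|\,\omega\cdot\partial_{y^1}+Y,\qquad
Y=\sum_{j\geq2}\Big(e^j\cdot\partial_{y^j}-\frac1{m_j}\nabla_{y^j}U\cdot\partial_{e^j}\Big).
\]
We have
\[
[R_a,Y']=\|e^1\|(S_a\omega)\cdot\partial_{y^1},\qquad
[R_a,[R_a,Y']]=\|e^1\|(S_a^2\omega)\cdot\partial_{y^1}.
\]
The vectors $S_a\omega$ span $\omega^\bot$, and $\sum_aS_a^2=-(n-1)I_n$. Hence ${\cal M}$ contains all components of $\partial_{y^1}$, and also $Y$.

Call agent $i$ {\it reached} if ${\cal M}$ contains the components of $\partial_{y^i}$ and, when $i\neq1$, those of $\partial_{e^i}$. Agent 1 is reached. Let $i$ be reached and put $I={\cal N}_i\setminus\{1\}$. Bracket $Y$ repeatedly with components of $\partial_{y^i}$, and discard the $\partial_{e^i}$ term if there is one. For every multi-index $\alpha\neq0$ this gives
\[
Y_\alpha=\sum_{j\in I}\frac1{m_j}\big(\partial_{y^i}^\alpha\nabla_{y^j}V^{ij}\big)\cdot\partial_{e^j}\in{\cal M}.
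\]
We claim that the vectors $Y_\alpha(z_0)$ span all the $e^j$ directions, $j\in I$. Otherwise there are $c_j\in R^n$, not all zero, such that all derivatives of positive order of
\[
F(\xi)=\sum_{j\in I}(V^{ij})'(\|y^j-\xi\|)\,\frac{c_j\cdot(y^j-\xi)}{\|y^j-\xi\|}
\]
vanish at $\xi=y^i$. The function $F$ is analytic on $R^n\setminus\{y^j:j\in I\}$, which is connected since $n\geq2$. So $F$ is constant. Choose $j$ with $c_j\neq0$, put $\xi=y^j-rc_j/\|c_j\|$, and let $r\downarrow0$. The $j$th term equals $\|c_j\|(V^{ij})'(r)$, which is unbounded because $V^{ij}(r)\to\infty$. The other terms stay bounded because the positions are distinct. This contradiction proves the claim.

Finitely many $Y_\alpha$ thus form a basis of these directions near $z_0$. It follows that, for $j\in I$, ${\cal M}$ contains each $\partial_{e^j_k}$ and each $[\partial_{e^j_k},Y]=\partial_{y^j_k}$. All neighbors of $i$ are therefore reached, and by connectivity all agents are. So ${\cal M}$ contains every coordinate direction other than that of $J$. Conversely, all fields in ${\cal M}$ annihilate $J$. \hfill$\square$

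From now on, fix $E_0$ and put $\Omega=\{J\leq E_0\}$. The norms $\|\cdot\|_{C^r}$ are taken over $\Omega$. In this subsection, all constants and exponents depend only on the data listed in Theorem 2, and $C$ may change from line to line.

Let the initial state be random and independent of $\sigma$, with a smooth density $\rho^{\rm in}$ of compact support in $\{J<E_0\}$. For $\tau\geq1$, let $f$ be the average over $t\in[\tau,2\tau]$ of the density of $z(t)$, and put
\[
L=(1+\|\rho^{\rm in}\|_\infty)\,e^{n\Lambda(2\tau)}.
\]
Then $f$ is supported in $\Omega$, and the Jacobian formula gives $0\leq f\leq L$. The next lemma says that, in a weak sense, $f$ is nearly constant along energy levels.

\textbf{Lemma 2}: There are $\kappa_0>0$ and an integer $r\geq1$ such that every smooth vector field $\Psi$ on $Z$ with $\Psi J=0$ satisfies
\[
\Big|\int f\dv\Psi\,dz\Big|\leq CL\tau^{-\kappa_0}\|\Psi\|_{C^r}.
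\]

\textbf{Proof}: The density of $z(t)$ on the event $\{\sigma(t)=a\}$ is
\[
\rho_a(t,z)=e^{n\Lambda(t)}\,\mathbb E\big[\rho^{\rm in}(\Phi_t^{-1}z)\,{\bf 1}_{\sigma(t)=a}\big].
\]
It is smooth in $z$, because the derivatives of $\Phi_t^{-1}$ are locally bounded uniformly in the signal. With $\bar\rho=(p+1)^{-1}\sum_a\rho_a$, the forward equation is
\begin{equation}
\partial_t\rho_a+X_a\rho_a=h\dv_{e^1}(e^1\rho_a)+\bar\rho-\rho_a. \label{forward}
\end{equation}
Multiplying by $\rho_a$, integrating and summing, we get
\[
\frac d{dt}\Big(e^{-n\Lambda}\sum_a\|\rho_a\|_{L^2}^2\Big)=-2e^{-n\Lambda}\sum_a\|\rho_a-\bar\rho\|_{L^2}^2 .
\]
Hence $\int_0^{2\tau}\|\rho_a-\bar\rho\|_{L^2}^2\,dt\leq L$. By the Cauchy--Schwarz inequality, the average of $\|\rho_a-\bar\rho\|_{L^1}$ over $[\tau,2\tau]$ is at most $C(L/\tau)^{1/2}$.

For $\varphi$ smooth near $\Omega$, equation (\ref{forward}) gives
\[
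\int\bar\rho\,X_a\varphi=\frac d{dt}\int\rho_a\varphi+h\int\rho_a\,e^1\cdot\nabla_{e^1}\varphi+\int(\rho_a-\bar\rho)(\varphi-X_a\varphi).
\]
Averaging over $[\tau,2\tau]$ and using $\Lambda(2\tau)\leq L$, we obtain $|\int fX_a\varphi|\leq CL\tau^{-1/2}\|\varphi\|_{C^1}$. A bracket $B$ of length at most $r$ is a linear combination of products of at most $r$ of the operators $X_a$. Therefore
\begin{equation}
\Big|\int f\,B\varphi\Big|\leq C_rL\tau^{-1/2}\|\varphi\|_{C^r}. \label{bracket}
\end{equation}

Let $B_1,B_2,\cdots$ be the finitely many brackets of length at most $r$, including the $X_a$. Put
\[
M_r=\sum_lB_lB_l^T+\nabla J\,\nabla J^T,\qquad
\Pi=\|e^1\|^2\prod_{i<j}\|q^i-q^j\|^2 .
\]
On $\Omega$, the functions $\det M_r$ are nonnegative and nondecreasing in $r$. By Lemma 1, their common zeros lie in $\{\Pi=0\}$. They are polynomials in the derivatives of $J$ and of the $X_a$, so they all extend holomorphically to one complex neighborhood of $\Omega$. By (A2), we can fix $r$ such that $\det M_r>0$ on $\Omega\cap\{\Pi>0\}$. By (A3), $\det M_r$ is then bounded below on $\Omega$ by a positive constant times a power of $\Pi$.

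Take a smooth $\chi_0:R^n\to[0,1]$ that is $0$ on the unit ball and $1$ outside the ball of radius 2. For $0<\delta\leq1$, set
\[
\chi=\chi_0(e^1/\delta)\prod_{i<j}\chi_0\big((q^i-q^j)/\delta\big),\qquad
\varphi_l=\chi\,B_l^TM_r^{-1}\Psi ,
\]
with $\varphi_l=0$ where $\chi=0$. The lower bound on $\det M_r$ gives $\|\varphi_l\|_{C^r}\leq C\delta^{-k_0}\|\Psi\|_{C^r}$ for some $k_0>0$. Since $\Psi$ and all $B_l$ are orthogonal to $\nabla J$, we have $\chi\Psi=\sum_l\varphi_lB_l$. Brackets of divergence free fields are divergence free, so $\dv(\chi\Psi)=\sum_lB_l\varphi_l$, and (\ref{bracket}) applies.

The remainder $\dv((1-\chi)\Psi)$ is bounded by $C\delta^{-1}\|\Psi\|_{C^1}$. Its support meets $\Omega$ in a set of volume at most $C\delta^n\leq C\delta^2$. Altogether,
\[
\Big|\int f\dv\Psi\Big|\leq CL\big(\tau^{-1/2}\delta^{-k_0}+\delta\big)\|\Psi\|_{C^r}.
\]
Take $\delta=\tau^{-\kappa_0}$ with $\kappa_0=1/(2k_0+2)$. \hfill$\square$

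\textbf{Lemma 3}: There are finitely many bottoms of level at most $E_0$. For such a bottom ${\cal B}$, of level $c$, let $A_s$ be the component of $\{U\leq c+s\}$ that contains it. Then the volumes satisfy
\[
|A_s|\leq C|A_{s/2}|,\qquad 0<s\leq E_0+1 .
\]

\textbf{Proof}: By (A1), the set $\{\nabla U=0,\ U\leq E_0+1\}$ has finitely many components. By Sard's theorem, $U$ is constant on each. Every bottom of level at most $E_0+1$ lies in one of them, and hence equals it. This proves finiteness.

Every component $A$ of a sublevel set contains a bottom, namely any component of the set where $U|_A$ is least. Since $\bigcap_{s>0}A_s={\cal B}$, there is $s_0\in(0,1]$ such that $A_{s_0}$ contains no other bottom. For $s\leq s_0$ it follows that $A_s=A_{s_0}\cap\{U\leq c+s\}$. This set has interior points. By (A1) and (A4), the ratio $|A_s|/|A_{s/2}|$ has a finite limit as $s\downarrow0$. For $s$ bounded away from zero, the ratio is bounded by monotonicity. \hfill$\square$

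We can now bound the energy gap of the group by the kinetic energy of agent 1.

\textbf{Lemma 4}: There are $C_1\geq1$ and $\kappa\in(0,1]$ such that, for all $\tau\geq1$,
\[
\mathbb E\,G(2\tau)\leq\frac{C_1}\tau\int_\tau^{2\tau}\mathbb E\big[m_1\|e^1(t)\|^2\big]\,dt+CL\tau^{-\kappa}.
\]

\textbf{Proof}: {\it Step 1: equipartition.} For $j\geq2$ and $1\leq k\leq n$, the field
\[
\Psi=e^1_ke^j_k\big(m_je^j_k\,\partial_{e^1_k}-m_1e^1_k\,\partial_{e^j_k}\big)
\]
satisfies $\Psi J=0$ and $\dv\Psi=m_j(e^j_k)^2-m_1(e^1_k)^2$. Lemma 2 yields
\begin{equation}
\int fK\leq\frac N2\int f\,m_1\|e^1\|^2+CL\tau^{-\kappa_0}. \label{equi}
\end{equation}
By (\ref{mono}), $\mathbb E\,G(2\tau)\leq\int fG$. It remains to compare $\int fG$ with $\int fK$.

{\it Step 2: the density of positions.} Put $\gamma=nN/2-1$. Where $K>0$, use as coordinates $q$, the energy $E=J$, and the direction $\zeta$ of the vector $(\sqrt{m_i}\,e^i)_{i}$. Then $dz$ is a constant multiple of $K^\gamma\,dq\,dE\,d\zeta$, where $K=E-U(q)$. Under $f$, the pair $(q,J)$ thus has a density
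\[
(E-U(q))^\gamma g(q,E),\qquad 0\leq g\leq CL,
\]
where $g$ is extended by zero outside $\{U(q)<E\leq E_0\}$.

Let $\psi(q,E)\in R^d$ be smooth, with compact support in $\{E>U(q)\}$. In these coordinates, the field $\Psi=K^{-\gamma}\psi\cdot\partial_q$ satisfies $\Psi J=0$ and $\dv\Psi=K^{-\gamma}\dv_q\psi$. Hence
\begin{equation}
\int f\dv\Psi\,dz=\int g\dv_q\psi\,dq\,dE. \label{push}
\end{equation}

Choose $\delta_0\in(0,1]$ and $\ell\geq1$ such that the closed $\delta_0$-neighborhood of $\{U\leq E_0+1\}$ lies in $Q$, and $\|\nabla U\|\leq\ell$ there. For $\delta\leq\delta_0$, let $g_\delta$ be the convolution of $g$ with a standard mollifier on $R^{d+1}$ of radius $\delta$.

Suppose that $U(q)+3\ell\delta\leq E\leq E_0+1$. Then $K\geq\delta$ on the ball of radius $\delta$ about $(q,E)$. Take for $\psi$ the mollifier centered at $(q,E)$, multiplied by a unit vector. The corresponding field has $\|\Psi\|_{C^r}\leq C\delta^{-k_1}$ for some $k_1>0$. Lemma 2 and (\ref{push}) give
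\begin{equation}
\|\nabla_qg_\delta(q,E)\|\leq CL\tau^{-\kappa_0}\delta^{-k_1}. \label{grad}
\end{equation}

{\it Step 3: comparison near a bottom.} Fix a bottom of level $c\leq E_0$, use the notation of Lemma 3, and write $E=c+s$. Define the closed sets
\begin{align*}
D&=\{(q,E):\ s\geq0,\ E\leq E_0,\ q\in A_s\},\\
D_1&=\{(q,E):\ s\geq12\ell\delta,\ E\leq E_0,\ q\in A_{s-7\ell\delta}\},\\
D_2&=\{(q,E):\ s\geq11\ell\delta,\ E\leq E_0+1,\ q\in A_{s-5\ell\delta}\}.
\end{align*}
The sets $A_s$ increase with $s$. So, for each $q$, the values of $E$ with $(q,E)\in D\setminus D_1$ have measure at most $19\ell\delta$. Also, the bound on $\nabla U$ shows that the $\delta$-neighborhood of $D_1$ lies in $D_2$. Consequently,
\begin{equation}
\int_Ds^{\gamma+1}g\leq C\int_{D_2}s^{\gamma+1}g_\delta+CL\delta. \label{trim}
\end{equation}

Fix $E\leq E_0+1$ with $s\geq11\ell\delta$, and put $A=A_{s-5\ell\delta}$. Any two points of $A$ are joined by a polygonal path of length at most $C\delta^{-d}$ that stays within $\delta$ of $A$. Indeed, a maximal $\delta/2$-separated subset of $A$ has at most $C\delta^{-d}$ points, and joining those at distance less than $\delta$ gives a connected graph, since $A$ is connected. Along such a path $U\leq E-4\ell\delta$. By (\ref{grad}), the oscillation of $g_\delta(\cdot,E)$ on $A$ is at most $C\varepsilon$, where
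\[
\varepsilon=L\tau^{-\kappa_0}\delta^{-k_1-d}.
\]
Since $A_{s/2}\subset A\subset A_s$, Lemma 3 implies
\begin{equation}
\int_Ag_\delta(q,E)\,dq\leq C\int_{A_{s/2}}g_\delta(q,E)\,dq+C\varepsilon. \label{slice}
\end{equation}
If $q\in A_{s/2}$ and $(q',E')$ is within $\delta$ of $(q,E)$, then
\[
E'-U(q')\geq s/2-2\ell\delta\geq s/4.
\]
Multiply (\ref{slice}) by $s^{\gamma+1}$, integrate in $E$, and use the last inequality inside the convolution on the right. With (\ref{trim}), this gives
\begin{equation}
\int_Ds^{\gamma+1}g\leq C\int(E-U)^{\gamma+1}g+C(\varepsilon+L\delta)
=C\int fK+C(\varepsilon+L\delta). \label{one}
\end{equation}

{\it Step 4: summation.} For $z\in\Omega$, the minimum of $U$ on ${\cal C}(z)$ is attained on some bottom. For that bottom, $(q,J)\in D$ and $G=s\geq K$. Summing (\ref{one}) over the finitely many bottoms, we find
\[
\int fG=\int(E-U)^\gamma G\,g\leq C\int fK+C(\varepsilon+L\delta).
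\]
Take $\delta=\delta_0\tau^{-\kappa}$ with $\kappa=\kappa_0/(k_1+d+1)$, and apply (\ref{equi}). \hfill$\square$

\subsection{Convergence Rate Analysis}

\textbf{Proof of Theorem 2}: Put $h_*=\kappa/(2n)$ and $\beta=1/C_1$. In this proof, the constants implied by $O(\cdot)$ may also depend on $h$ and $\rho^{\rm in}$. The assumption on $h$ gives $e^{\Lambda(t)}=O(t^{h_*})$, and hence $L\tau^{-\kappa}=O(\tau^{-\kappa/2})$.

Let $b_k=\mathbb E\,G(2^k)$ and $\lambda_k=2^kh(2^{k+1})$ for $k\geq0$. Note that $\lambda_k\leq1$ for large $k$. From (\ref{diss}), (\ref{mono}) and Lemma 4 with $\tau=2^k$,
\[
b_k-b_{k+1}\geq\frac{\lambda_k}{2^k}\int_{2^k}^{2^{k+1}}\mathbb E\big[m_1\|e^1\|^2\big]dt
\geq\beta\lambda_kb_{k+1}-O(2^{-k\kappa/2}).
\]
Since $h$ is nonincreasing,
\begin{equation}
\frac12\int_{2^{k+1}}^{2^{k+2}}h\,dt\leq\lambda_k\leq\int_{2^k}^{2^{k+1}}h\,dt. \label{lam}
\end{equation}
Let $P_k=\prod_{j<k}(1+\beta\lambda_j)$. The upper bound in (\ref{lam}) gives $P_k\leq e^{\Lambda(2^k)}=O(2^{k\kappa/4})$. Therefore
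\[
P_{k+1}b_{k+1}\leq P_kb_k+O(2^{-k\kappa/4}),
\]
and the sequence $P_kb_k$ is bounded. The lower bound in (\ref{lam}), together with $\ln(1+x)\geq x/2$ on $[0,1]$, gives $\ln P_k\geq\frac\beta4\Lambda(2^{k+1})-O(1)$. As $G$ is nonincreasing, we conclude that
\[
\mathbb E\,G(t)=O\big(e^{-2\theta\Lambda(t)}\big),\qquad\theta=\beta/8.
\]

By (\ref{gain}), there are times $t_l$ with $\Lambda(t_l)=l$, $l=1,2,\cdots$. The sum $\sum_le^{\theta l}G(t_l)$ has finite expectation, so it is finite almost surely. By monotonicity, $G(t)=O(e^{-\theta\Lambda(t)})$ almost surely. Finally, choose countably many densities $\rho^{\rm in}$ whose positivity sets cover $\{J<E_0\}$, and apply Fubini's theorem. \hfill$\square$

\textbf{Remark 2}: For $h(t)=h_0/(1+t)$ with $0<h_0<h_*$, Theorem 2 gives $\|v^i(t)-v^0\|=O(t^{-\theta h_0/2})$ almost surely, for almost every initial state with $J<E_0$. The gain given after Theorem 1 needs no knowledge of the model, but it yields only a negative power of $\ln t$.

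\textbf{Remark 3}: Apart from the value of $\theta$, the bound on $G$ is optimal for law (\ref{law}). Once $q(t)$ is near its bottom, $U\geq J_\infty$, so (\ref{diss}) gives $\dot J\geq-2h(J-J_\infty)$. Unless the solution is an equilibrium, $G\geq J-J_\infty$ is then at least a positive multiple of $e^{-2\Lambda(t)}$.

\section{Extensions and Discussions}

1) The exceptional set of initial states cannot be removed. Take a path of three agents with agent 1 in the middle, $m_2=m_3$ and $V^{12}=V^{13}$. For every signal, the relations $q^3=-q^2$, $e^3=-e^2$, $e^1=0$ are preserved. Agent 2 then moves without damping in a central field. If its angular momentum is nonzero, its velocity error does not tend to zero.

2) The signal can be drawn in advance. By Fubini's theorem, for a given group, almost every signal gives the conclusions of Theorem 1 for almost every initial state. With such a signal fixed, (\ref{law}) is a deterministic law, linear in the velocity error of agent 1 and with bounded coefficients.

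3) A constant gain gives approximate flocking. The proof of Lemma 4 applies to any constant $h>0$. Taking $\tau=\lambda/h\geq1$ and using (\ref{diss}), we obtain, for all $t\geq2\lambda/h$,
\[
\mathbb E\,G(t)\leq C_1E_0/\lambda+C(1+\|\rho^{\rm in}\|_\infty)\,e^{2n\lambda}(h/\lambda)^\kappa .
\]
The right side is as small as we wish if $\lambda$ is chosen large and then $h$ small. We do not claim exact convergence for a constant gain.

4) Theorem 1 does not assert that the minimum reached is global, or that $q(t)$ converges to a single point of the bottom. Suppose, however, that the graph is a tree and that each $V^{ij}$ has only one local minimum. The edge vectors are then independent coordinates, so every distance between neighbors tends to the minimizer of its potential.

\section{Conclusions}

We have shown that, in dimension at least two and for analytic potentials that blow up at zero and at infinity, flocking at a desired velocity on a fixed connected graph needs velocity feedback at only one agent. The result holds almost surely from almost every initial state, for arbitrary masses, and the limit configurations are local minima of the total potential. The price of removing alignment is slow convergence. Finding an explicit deterministic signal, and a faster law with the same information, are left open.

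\section{Appendix: Analytic Geometry Preliminaries}

A set is {\it semianalytic} if, near each point of the ambient space, it is a finite union of sets defined by finitely many real analytic equations and inequalities. We use the following known results.

(A1) A compact semianalytic set has finitely many connected components, and each is semianalytic \cite[Section 2]{BM}.

(A2) Let $F_1,F_2,\cdots$ be holomorphic on a common open subset of $\mathbb C^k$. On each compact subset, their common zero set coincides with that of finitely many of them \cite[Chapter 5]{GR}.

(A3) (\L ojasiewicz inequality) Let $F_1,F_2$ be real analytic near a compact semianalytic set $W$, and let every zero of $F_1$ in $W$ be a zero of $F_2$. Then $|F_1|\geq c|F_2|^k$ on $W$ for some $c,k>0$ \cite[Theorem 6.4]{BM}.

(A4) Let $F$ be real analytic near a compact semianalytic set $W$. The volume of $W\cap\{F\leq s\}$ is a polynomial in globally subanalytic functions of $s$ and their logarithms \cite{CLR}. Such functions have Puiseux expansions at $0$. Hence, if the volume is positive for all $s>0$, it is asymptotic to $c\,s^a|\ln s|^b$ as $s\downarrow0$, for some constants $c>0$, $a$ and $b$.

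\end{document}
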